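# Approximating semidefinite packing programs with cube-root dependence on the width

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a deterministic algorithm for packing semidefinite programs with linear packing functions. On an instance of width $W$ it computes a feasible $(1-\epsilon)$-optimal solution with $\tilde O(W^{1/3}\epsilon^{-2/3}+(W/\epsilon)^{1/2})$ passes over the constraints and $\tilde O(W^{1/2}/\epsilon)$ matrix exponentials. The method of Iyengar, Phillips and Stein uses $\tilde O(W/\epsilon)$ of each. For $W\le 1/\epsilon$ we show that our number of passes is optimal among deterministic algorithms, up to logarithmic factors. This trade-off is new even for packing linear programs.

## 1 Introduction

We study the problem

$$\rho^*=\max\{\langle C,X\rangle:\ \langle A_i,X\rangle\le 1\ (i=1,\dots,m),\ X\succeq0\},\tag{1}$$

where $C,A_1,\dots,A_m$ are nonzero positive semidefinite $n\times n$ matrices. We scale $X$ so that the constraints imply $\operatorname{Tr}X\le1$. The instance has *width* $W$ if $A_i\preceq WI$ for all $i$.

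Iyengar, Phillips and Stein [7] solve (1) by applying Nesterov's smoothing method [14] to a Lagrangian relaxation and rounding the result. In our normalization, their Theorems 1 and 3 give a feasible $(1-\epsilon)$-optimal solution in $\tilde O(W/\epsilon)$ iterations. Each iteration computes a matrix exponential and makes one *pass* over the constraints. A pass is one evaluation of each of the maps

$$\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m,\qquad \mathcal A^*(y)=\sum_iy_iA_i .$$

We obtain the following results.

- (a) In Sections 3 and 4 we reduce the number of passes to $\tilde O(W^{1/3}\epsilon^{-2/3}+(W/\epsilon)^{1/2})$ and the number of exponentials to $\tilde O(W^{1/2}/\epsilon)$.
- (b) In Section 5 we show that $W$ can be replaced by $\min\{W,n\}$ in both bounds.
- (c) In Section 6 we prove that deterministic algorithms need $\tilde\Omega(W^{1/3}\epsilon^{-2/3})$ passes when $W\le1/\epsilon$. In this range the first term in (a) dominates, so the bounds match.

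| Method | Instances | Passes, up to logarithms |
|---|---|---|
| Smoothing [7, 14], mirror-prox [13] | SDP | $W/\epsilon$ |
| Karmarkar, O'Carroll and Sidford [10] | LP | $(W/\epsilon)^{2/3}$ |
| Diakonikolas and Kornowski [5] | LP | $1/\epsilon$ |
| This paper | SDP | $W^{1/3}\epsilon^{-2/3}+(W/\epsilon)^{1/2}$ |

*Table 1: Pass complexity of (1). LP means that all matrices are diagonal.*

The closest earlier results are the two for linear programs. The bound of [10] is optimal for constant width, by a lower bound of Kornowski and Shamir [11]. The bound of [5] is optimal when the width is unrestricted. Between these extremes our bound is polynomially smaller than both. For example, at $W=\epsilon^{-1/2}$ both give $\epsilon^{-1}$, while ours gives $\epsilon^{-5/6}$.

The width-independent SDP solvers of [1, 16] treat the constraint $\mathcal A^*(y)\preceq C$. They do not apply to (1), whose dual has the constraint $\mathcal A^*(y)\succeq C$. The solver proposed in [8] would cover (1), but its analysis has an acknowledged gap; see also [15]. Elbassioni and Makino [6] solve (1) in roughly $n/\epsilon^2$ iterations.

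Our method takes its outline from [10]. There an extragradient method learns a low-rank model of the constraints from its failed steps, and anchors at several time scales allow the learning to be amortized. Weighting one player's prox function by the other player's strategy goes back to Sherman [18]; see also [5, 9]. Our repair steps resemble the width reduction of [2]. The new ingredient is a matrix entropy weighted by the accumulated *movement* of the dual iterates. It makes the cost of learning proportional to $W$ rather than $W^2$, and it does not need matrix exponentials to be multiplicatively stable.

We do not treat the nonlinear packing functions or the trace equalities allowed in [7]. We also claim no improvement over specialized MAXCUT solvers such as [12].

### 1.1 Notation and preliminaries

We write $|v|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Products $u\circ v$, quotients, powers and exponentials of vectors are entrywise. The notation $\tilde O$ hides powers of $\log(2mnW/\epsilon)$. A *matrix operation* is a product or an eigendecomposition of $n\times n$ matrices, so an exponential costs $O(1)$ of them. We work in exact real arithmetic.

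We use two facts about $Y\succeq0$ and $Z\succ0$. The first is

$$\operatorname{Tr}(Y\ln Y-Y\ln Z-Y+Z)\ge\|Y^{1/2}-Z^{1/2}\|_F^2.\tag{2}$$

It follows from the scalar case by expanding in the two eigenbases. The second is that $\|Y^{1/2}-Z^{1/2}\|_F$ does not increase when a completely positive trace-preserving map is applied to $Y$ and $Z$. This is the monotonicity of $\operatorname{Tr}Y^{1/2}Z^{1/2}$ [17], and it extends to singular $Z$ by continuity.

## 2 The packing SDP and its complexity

Throughout, $0<\epsilon<1$ and

$$Q=W^{1/3}\epsilon^{-2/3}+(W/\epsilon)^{1/2}.$$

**Theorem 1.** *There is a deterministic algorithm that, given $C$, $W$ and $\epsilon$, returns a feasible $X$ for (1) with $\langle C,X\rangle\ge(1-\epsilon)\rho^*$. It accesses the matrices $A_i$ only through $\tilde O(Q)$ passes. It also uses $\tilde O(W^{1/2}/\epsilon)$ matrix operations and $\tilde O(Q(n^2+m)W^{1/2}/\epsilon)$ further arithmetic operations.*

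For dense constraints and $Q\le n$, the total running time is smaller than that of [7] by a factor $\tilde\Omega(W^{1/2})$. When the passes dominate the cost, the factor is $\tilde\Omega(W/(\epsilon Q))$.

For every unit vector $v$, the matrix $vv^\top/W$ is feasible. Hence

$$W\ge1,\qquad \lambda_{\max}(C)/W\le\rho^*\le\lambda_{\max}(C).\tag{3}$$

## 3 The Lagrangian and rounding

For $z=(X,y)$ with $X\succeq0$ and $y\ge0$, let

$$G(z)=(\mathcal A^*(y)-C,\ \mathbf 1-\mathcal A(X)).$$

This is the gradient field of the Lagrangian of (1). Fix an optimal solution $X^*$. For $z^*=(X^*,y^*)$, expanding and using $\mathcal A(X^*)\le\mathbf 1$ gives

$$\langle G(z),z-z^*\rangle\ge\rho^*-\langle C,X\rangle+\langle y^*,\mathcal A(X)-\mathbf 1\rangle.\tag{4}$$

Problem (1) is strictly feasible. It therefore has a dual optimum $y^*\ge0$ with $\mathcal A^*(y^*)\succeq C$ and $\sum_iy_i^*=\rho^*$. For this $y^*$ the right side of (4) is nonnegative.

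Section 4 proves the following.

**Theorem 2.** *Suppose $\rho^*\le1$. Within the bounds of Theorem 1, the procedure in Figure 1 returns $X\succeq0$ such that*

$$\langle C,X\rangle-(g-1)\ge\rho^*-\epsilon,\qquad\text{where } g=\max\{1,\max_i\langle A_i,X\rangle\}.$$

*Proof of Theorem 1.* We round as in [7]. The matrix $X/g$ is feasible, and since $\rho^*\le1$,

$$\langle C,X/g\rangle\ge(\rho^*-\epsilon+(g-1)\rho^*)/g\ge\rho^*-\epsilon.$$

Applying this to $C/U$, for any $U\ge\rho^*$, gives a feasible solution with additive error $\epsilon U$.

Start with $U=\lambda_{\max}(C)$ and run with accuracy $1/4$. If the value found is below $U/4$, then $\rho^*<U/2$, so we halve $U$ and repeat. By (3), after $O(1+\log W)$ runs we have $U/4\le\rho^*\le U$. One more run with accuracy $\epsilon/4$ finishes the proof. ∎

## 4 Solving the saddle-point problem

For $N\ge2$ a power of two, define

$$J=1+\log_2N,\quad H=2\ln(2nN)+\ln m+2,\quad B=JH+4,\quad K=65J^2B,$$

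$$\eta=\frac{2B}{N\epsilon},\quad \tau=\frac1{200J\eta},\quad \kappa=\frac{\tau^2\eta}{WK(\eta+1)},\quad \Gamma=27J\sqrt{WK}.$$

Here $N$ is the number of iterations, $\eta$ the step size, $\tau$ the tolerance of the model, and $\kappa$ the largest squared length of a step.

Let $N$ be the smallest such power of two with $N\kappa\ge32B$. This condition has the form $N\ge cJ^4B^2W\eta(\eta+1)$ for an absolute constant $c$. Substituting for $\eta$ shows that $N=\tilde O(Q)$. Note also that

$$WK\kappa\le\tau^2,\qquad W\kappa\,\eta(\eta+1)\le1/4.\tag{5}$$

### 4.1 The prox function

The procedure builds matrices $I\preceq T_0\preceq T_1\preceq\cdots$. We put $T_s=I$ for $s<0$. Let $\delta=1/(nN)$ and $f(x)=x\ln(x/\delta)-x+\delta$. On the set

$$\mathcal Z_t=\{(X,y):X\succeq0,\ \langle T_t,X\rangle\le2,\ y\ge0\}$$

we use the prox function

$$\psi_t(X,y)=\operatorname{Tr}f(T_t^{1/2}XT_t^{1/2})+\sum_i\big(y_i\ln(my_i)-y_i+1/m\big).$$

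Its minimum is $0$.

For $\theta=(\Theta,\phi)$, let $\psi_t^*(\theta)$ be the maximum of $\langle\theta,z\rangle-\psi_t(z)$ over $\mathcal Z_t$, and let $\operatorname{prox}_t(\theta)$ be the maximizer. The maximizer has a closed form. We have $y=e^\phi/m$, and $T_t^{1/2}XT_t^{1/2}$ equals $\delta\exp(T_t^{-1/2}\Theta T_t^{-1/2})$, scaled down to trace $2$ if its trace is larger.

We measure distances with

$$R_t(X)=(T_t^{1/2}XT_t^{1/2})^{1/2},\qquad d_t(z,z')^2=\|R_t(X)-R_t(X')\|_F^2+|\sqrt y-\sqrt{y'}|^2.$$

**Lemma 1.** *Let $s\le t$ and $z,z'\in\mathcal Z_t$.*

1. *$\langle\theta,z\rangle-\psi_t(z)\le\psi_t^*(\theta)-d_t(z,\operatorname{prox}_t(\theta))^2$. This remains true if positive upper bounds on $y$ are added to $\mathcal Z_t$.*
2. *$d_s(z,z')\le d_t(z,z')$.*
3. *$\psi_t(z)-\psi_s(z)\ge\langle T_t-T_s,X\rangle-3/N$.*
4. *$|\langle A_i,X\rangle^{1/2}-\langle A_i,X'\rangle^{1/2}|\le\sqrt W\,d_t(z,z')$.*

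*Proof.* Part 1 follows from first-order optimality, because (2) shows that the Bregman divergence of $\psi_t$ is at least $d_t^2$.

For part 2, let $V=T_s^{1/2}T_t^{-1/2}$ and $V'=(I-V^\top V)^{1/2}$. The map $Z\mapsto VZV^\top\oplus V'ZV'$ is completely positive and preserves the trace. Its first block sends $R_t(X)^2$ to $R_s(X)^2$. Apply the second fact of Section 1.1 and discard the second block.

For part 3, the function $f(x)-x$ decreases by $e\delta$ on $[0,e\delta]$ and increases afterwards. The ordered eigenvalues of $R_t(X)^2$ are those of $X^{1/2}T_tX^{1/2}$, so they are nondecreasing in $t$. Sum over the eigenvalues and use $en\delta\le3/N$.

For part 4, write $\langle A_i,X\rangle^{1/2}=\|A_i^{1/2}T_t^{-1/2}R_t(X)\|_F$ and use the triangle inequality. ∎

### 4.2 A model of the constraints

Iteration $t\in\{0,\dots,N-1\}$ has a base point $\bar z_t=(\bar X_t,\bar y_t)$ with $\bar y_t>0$. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Let $\mathcal C(t)=\{t,t^-,(t^-)^-,\dots,0\}$. This set has at most $J$ elements. Define

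$$p_0=\sqrt{\bar y_0},\qquad p_t=\sqrt{\bar y_t}-\sqrt{\bar y_{t^-}},\qquad T_t=T_{t-1}+\mathcal A^*(p_t^2)/K.\tag{6}$$

Thus $\sqrt{\bar y_t}=\sum_{s\in\mathcal C(t)}p_s$.

For each $s$ we keep an orthonormal set $\mathcal V_s\subset\mathbb R^m$, initially empty, together with the matrices $\mathcal A^*(p_s\circ v)$ for $v\in\mathcal V_s$. Let $\Pi_s$ be the orthogonal projection onto the span of $\mathcal V_s$. In iteration $t$ the models of $\mathcal A$ and $G$ are

$$\mathcal M(\Delta)=\bar y_t^{-1/2}\circ\sum_{s\in\mathcal C(t)}\sum_{v\in\mathcal V_s}\langle\mathcal A^*(p_s\circ v),\Delta\rangle\,v,$$

$$\tilde G(z)=G(\bar z_t)+\big(\mathcal M^*(y-\bar y_t),\,-\mathcal M(X-\bar X_t)\big).$$

Once $G(\bar z_t)$ is known, evaluating them needs no passes. The error of the model is given by

$$\sqrt{\bar y_t}\circ(\mathcal A-\mathcal M)(\Delta)=\sum_{s\in\mathcal C(t)}(I-\Pi_s)\big(p_s\circ\mathcal A(\Delta)\big).\tag{7}$$

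To decide which directions to add, put $A_{s,i}=T_s^{-1/2}A_iT_s^{-1/2}$ and

$$\nu_s(v)=\Big\|\sum_iv_i\,p_{s,i}\,A_{s,i}\,R_s(\bar X_t)\Big\|_F .$$

Computing $\nu_s(v)$ takes one pass and $O(1)$ matrix operations. By (6),

$$0\preceq A_{s,i}\preceq WI,\qquad \sum_ip_{s,i}^2A_{s,i}\preceq KI.\tag{8}$$

The weights $T_s$ are chosen so that the second bound in (8) has no factor $W$.

**Lemma 2.** *Let $R=R_s(X)$, $R'=R_s(X')$, $\bar R=R_s(\bar X_t)$ and $v\in\mathbb R^m$. Then $|\langle v,p_s\circ\mathcal A(X-X')\rangle|$ is at most each of*

$$\sqrt{WK}\,|v|\,\|R-R'\|_F\|R+R'\|_F,$$

$$\|R-R'\|_F\Big(2\nu_s(v)+\sqrt{WK}\,|v|\,\big(\|R-\bar R\|_F+\|R'-\bar R\|_F\big)\Big).$$

*Proof.* For symmetric $E,F$, the Cauchy–Schwarz inequality and (8) give

$$\sum_ip_{s,i}^2\operatorname{Tr}(A_{s,i}EF)^2\le\sum_ip_{s,i}^2\operatorname{Tr}(A_{s,i}E^2)\operatorname{Tr}(A_{s,i}F^2)\le WK\|E\|_F^2\|F\|_F^2 .$$

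The inner product in the lemma equals $\sum_iv_ip_{s,i}\operatorname{Tr}(A_{s,i}(R-R')(R+R'))$. This gives the first bound. For the second, split $R+R'$ as $2\bar R+(R-\bar R)+(R'-\bar R)$. ∎

Let $\mathcal Z_t^\square=\{z\in\mathcal Z_t:y\le e^3\bar y_t\}$. Let $\operatorname{prox}_t^\square$ denote the maximizer over this set. It is obtained from $\operatorname{prox}_t$ by truncating $y$. On $\mathcal Z_t^\square$ we have

$$|(y-y')/\sqrt{\bar y_t}|\le9|\sqrt y-\sqrt{y'}|,\tag{9}$$

and $\|R_s(X)\|_F\le\sqrt2$ for $s\le t$. The first bound of Lem 2, applied to each of the at most $J$ terms of $\mathcal M$, therefore gives

$$|\langle\tilde G(z)-\tilde G(z'),w-w'\rangle|\le\Gamma\,d_t(z,z')\,d_t(w,w')\qquad(z,z',w,w'\in\mathcal Z_t^\square).\tag{10}$$

### 4.3 The procedure

Each iteration computes an implicit step for the model. The next lemma is proved in Appendix A.

**Lemma 3.** *Suppose $\bar z_t=\operatorname{prox}_t(\bar\theta_t)$ and $\sum_i\bar y_{t,i}\le JK$. With $\tilde O(1+\eta\Gamma)$ matrix operations and evaluations of $\tilde G$, one can find $\eta_t\in[0,\eta]$ and $z',\hat z_t\in\mathcal Z_t^\square$ such that*

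1. *$\hat z_t=\operatorname{prox}_t^\square(\bar\theta_t-\eta_t\tilde G(z'))$ and $\eta\Gamma\,d_t(z',\hat z_t)\le N^{-1/2}$;*
2. *$d_t(\hat z_t,\bar z_t)^2\le\kappa$;*
3. *either $\eta_t=\eta$ or $d_t(\hat z_t,\bar z_t)^2\ge\kappa/4$.*

Let $\gamma_k=2^{-k}/\sum_{j<J}2^{-j}$ for $0\le k<J$. Thus $2^{-k-1}\le\gamma_k\le2^{-k}$.

> **PACKING PROCEDURE**
>
> Set $\theta_s=0$ for $s<0$. For $t=0,\dots,N-1$:
>
> 1. *Base point.* Set $\bar\theta_t=(\bar\Theta,\bar\phi)=\sum_{k<J}\gamma_k\theta_{t-2^k}$ and $\bar y_t=e^{\bar\phi}/m$. Form $p_t$ and $T_t$ by (6). Compute $\bar z_t=\operatorname{prox}_t(\bar\theta_t)$ and $G(\bar z_t)$.
> 2. *Repair.* If $\langle A_i,\bar X_t\rangle>1+1/\eta$ for some $i$, set $\theta_t=\bar\theta_t-(\lambda A_i,0)$, where $\lambda=1/(4W(\eta+1))$. Set $\eta_t=0$ and $\hat z_t=\bar z_t$, and go to the next $t$.
> 3. *Trial.* Compute $\eta_t$ and $\hat z_t=(\hat X_t,\hat y_t)$ by Lemma 3.
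> 4. *Test.* For $s\in\mathcal C(t)$ form
> $$a_s=(I-\Pi_s)\big(p_s\circ\mathcal A(\hat X_t-\bar X_t)\big),\qquad b_s=(I-\Pi_s)\big((\hat y_t-\bar y_t)/\sqrt{\bar y_t}\big).$$
> If $\nu_s(v)>\tau|v|$ for some $s$ and some $v\in\{a_s,b_s\}$, add one such $v/|v|$ to $\mathcal V_s$ and return to step 3.
> 5. *Update.* Set $\theta_t=\bar\theta_t-\eta_tG(\hat z_t)$.
>
> Return $X=\sum_t\eta_t\hat X_t\big/\sum_t\eta_t$.

*Figure 1: The packing procedure.*

Each vector added in step 4 is orthogonal to the current $\mathcal V_s$, so the loop terminates.

### 4.4 Progress in one iteration

Fix $z^*=(X^*,y^*)$ with $y^*\ge0$ and $\sum_iy_i^*\le1$. Put

$$z_t=\operatorname{prox}_t(\theta_t),\qquad \Phi_t=\psi_t^*(\theta_t)-\langle\theta_t,z^*\rangle.$$

Thus $\Phi_t=0$ for $t<0$. Define the nonnegative quantity

$$\sigma_t=\sum_{k<J}\gamma_k\,d_{t-2^k}(\bar z_t,z_{t-2^k})^2+\tfrac12\langle T_t-T_{t-1},\bar X_t\rangle+\tfrac18d_t(z_t,\bar z_t)^2 .$$

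Let $\chi_t=1$ if $\eta_t<\eta$, and $\chi_t=0$ otherwise.

**Lemma 4.** *For every iteration $t$,*

$$\Phi_t+\sigma_t+\frac{\kappa\chi_t}{16}+\eta_t\langle G(\hat z_t),\hat z_t-z^*\rangle\le\sum_{k<J}\gamma_k\Phi_{t-2^k}+\frac4N .$$

*Proof.* Let $\bar\Phi=\langle\bar\theta_t,\bar z_t-z^*\rangle-\psi_t(\bar z_t)$. For each $s=t-2^k$, apply parts 1 and 3 of Lemma 1 at the point $\bar z_t\in\mathcal Z_t\subseteq\mathcal Z_s$. Averaging with the weights $\gamma_k$ gives

$$\bar\Phi\le\sum_k\gamma_k\big(\Phi_{t-2^k}-d_{t-2^k}(\bar z_t,z_{t-2^k})^2\big)-\tfrac12\langle T_t-T_{t-1},\bar X_t\rangle+\frac3N.\tag{11}$$

It remains to compare $\Phi_t$ with $\bar\Phi$. There are two cases.

(a) *The iteration ends in step 2.* Let $g=\langle A_i,\bar X_t\rangle$ and $d=d_t(z_t,\bar z_t)$. Part 4 of Lemma 1 gives $\langle A_i,X_t\rangle\ge g-2\sqrt{gW}\,d$. Using part 1 and $\langle A_i,X^*\rangle\le1$, we obtain

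$$\Phi_t-\bar\Phi\le-d^2-\lambda(g-1)+2\lambda\sqrt{gW}\,d\le-\tfrac12d^2-\lambda(g-1)+2\lambda^2gW .$$

Since $g>1+1/\eta$, we have $g-1\ge g/(\eta+1)\ge1/\eta$. Also $2\lambda W=1/(2(\eta+1))$. Hence

$$\Phi_t-\bar\Phi\le-d^2/2-\lambda/(2\eta).$$

By (5), $\lambda/(2\eta)\ge\kappa/2$. Together with (11) this proves the claim.

(b) *The iteration ends in step 5.* Let $d=d_t(\hat z_t,\bar z_t)$ and $d'=d_t(\hat z_t,z_t)$.

No repair was needed, so part 4 of Lemma 1 gives

$$\langle A_i,\hat X_t\rangle\le(\sqrt{1+1/\eta}+\sqrt{W\kappa})^2\quad\text{for all }i.$$

By (5), $\eta_t(\langle A_i,\hat X_t\rangle-1)\le3$. Hence $y_t\le e^3\bar y_t$, that is, $z_t\in\mathcal Z_t^\square$.

Apply part 1 of Lemma 1 twice: first to the maximizer $\hat z_t$ at the point $z_t$, then to the maximizer $\bar z_t$ at the point $\hat z_t$. This yields

$$\Phi_t\le\bar\Phi-d^2-d'^2-\eta_t\langle G(\hat z_t),\hat z_t-z^*\rangle+\eta_t\langle G(\hat z_t)-\tilde G(z'),\hat z_t-z_t\rangle.\tag{12}$$

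We bound the last term. By (10) and Lemma 3, replacing $\tilde G(z')$ by $\tilde G(\hat z_t)$ changes it by at most $d'/\sqrt N\le d'^2/4+1/N$. By (7),

$$\langle G(\hat z_t)-\tilde G(\hat z_t),\hat z_t-z_t\rangle=\sum_{s\in\mathcal C(t)}\Big(\langle b_s,p_s\circ\mathcal A(\hat X_t-X_t)\rangle-\big\langle a_s,(\hat y_t-y_t)/\sqrt{\bar y_t}\big\rangle\Big).$$

All tests in step 4 were passed, and $\sqrt{WK}\,d\le\tau$ by (5). Lemma 2 and part 2 of Lemma 1 give

$$|a_s|^2=\langle a_s,p_s\circ\mathcal A(\hat X_t-\bar X_t)\rangle\le3\tau d\,|a_s|.$$

By (9), the term containing $a_s$ is therefore at most $27\tau dd'$ in absolute value. Also $|b_s|\le9d$ by (9). So Lemma 2 bounds the term containing $b_s$ by

$$9dd'\big(2\tau+\sqrt{WK}(2d+d')\big)\le36\tau dd'+9\tau d'^2 .$$

After multiplication by $\eta_t$, the whole sum is at most

$$(63dd'+9d'^2)/200\le(d^2+d'^2)/4.$$

Thus the last term of (12) is at most $(d^2+d'^2)/2+1/N$. Finally,

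$$(d^2+d'^2)/2\ge d_t(z_t,\bar z_t)^2/8+d^2/4,$$

and $d^2\ge\kappa\chi_t/4$ by Lemma 3. Combining this with (11) and (12) proves the claim. ∎

### 4.5 Movement at all time scales

Call a pair $0\le i<j<N$ a *link* if $j-i$ is a power of two. The next lemma is a matrix form of the Rademacher–Menshov chaining argument.

**Lemma 5.** *For symmetric matrices $Y_0,\dots,Y_{N-1}$ and $a\le b$,*

$$(Y_b-Y_a)^2\preceq2J\sum_{\text{links }(i,j)\text{ in }[a,b]}\frac{(Y_j-Y_i)^2}{j-i}.$$

*Proof.* Choose $o$ uniformly from $\{0,\dots,N-1\}$. Call a link *aligned* if $j-i$ divides $i-o$. This happens with probability $1/(j-i)$.

The maximal aligned links in $[a,b]$ tile that interval, and there are at most two of each length. For symmetric matrices, $(E_1+\dots+E_l)^2\preceq l\sum_kE_k^2$. So $(Y_b-Y_a)^2$ is at most $2J$ times the sum of $(Y_j-Y_i)^2$ over all aligned links in $[a,b]$. Take expectations. ∎

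For an interval $\mathcal I$, let

$$S(\mathcal I)=\sum_{\text{links }(i,j)\text{ in }\mathcal I}\frac{d_i(\bar z_j,\bar z_i)^2}{j-i}.$$

**Lemma 6.** *We have $\sum_t|p_t|^2\le K$ and $S([0,N-1])\le32B$. Moreover, for every $z^*$ as in Section 4.4,*

$$\sum_t\Big(\sigma_t+\frac{\kappa\chi_t}{16}+\eta_t\langle G(\hat z_t),\hat z_t-z^*\rangle\Big)\le B.\tag{13}$$

*In particular, $\sum_t(\sigma_t+\kappa\chi_t/16)\le B$.*

*Proof.* Suppose first that $\sum_{t\le r}|p_t|^2\le K$ for some $r$. For $t\le r$ we then have $\sum_i\bar y_{t,i}\le JK$, as Lemma 3 requires. Since $X^*$ is feasible,

$$\langle T_t,X^*\rangle\le1+\sum_{s\le t}|p_s|^2/K\le2.$$

So $z^*\in\mathcal Z_t$ and $\psi_t(z^*)\le H$. Hence $\Psi_t=\Phi_t+H$ is nonnegative, and $\Psi_t=H$ for $t<0$. It follows that

$$\sum_{t=0}^r\Psi_{t-2^k}\le2^kH+\sum_{t=0}^r\Psi_t.$$

Sum Lemma 4 over $0\le t\le r$ and use $\gamma_k2^k\le1$. This gives (13) for these $t$.

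Taking $y^*$ dual optimal, (4) shows that $\sum_{t\le r}(\sigma_t+\kappa\chi_t/16)\le B$. We also have

$$d_i(\bar z_j,\bar z_i)^2\le2d_i(\bar z_j,z_i)^2+2d_i(z_i,\bar z_i)^2.$$

Comparing with the definition of $\sigma_t$ gives $S([0,r])\le32B$.

We now prove the supposition by induction on $r$. It holds for $r=0$, since $|p_0|^2=1$. Assume it for $r-1$, and consider a fictitious iteration $r$ with $T_r=T_{r-1}$ and $\theta_r=\bar\theta_r$. It has the same $\bar y_r$ as the real iteration. By (11), it satisfies Lemma 4 with the $\chi_r$ and $\eta_r$ terms omitted. The argument above gives $S([0,r])\le32B$ for this run.

Apply Lemma 5 to the matrices $\operatorname{diag}(\sqrt{\bar y_t})$ and take traces. This gives $|p_t|^2\le2J\,S([t^-,t])$ for $1\le t\le r$. The intervals $[t^-,t]$ have at most $J$ different lengths, and intervals of equal length share no link. Therefore

$$\sum_{t\le r}|p_t|^2\le1+64J^2B\le K.\qquad∎$$

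### 4.6 The cost of learning

**Lemma 7.** *Step 4 adds at most $5J^2N$ vectors in total.*

*Proof.* The set $\mathcal I_s=\{t:s\in\mathcal C(t)\}$ is an interval starting at $s$. Fix $s$, put $Y_t=R_s(\bar X_t)$, and let

$$Z_s=2Y_s^2+4J\sum_{\text{links }(i,j)\text{ in }\mathcal I_s}\frac{(Y_j-Y_i)^2}{j-i}.$$

By Lemma 5, $Y_t^2\preceq Z_s$ for all $t\in\mathcal I_s$. Each $v\in\mathcal V_s$ failed the test at some such $t$, so

$$\Big\|\sum_iv_ip_{s,i}A_{s,i}Z_s^{1/2}\Big\|_F>\tau.$$

The set $\mathcal V_s$ is orthonormal. Bessel's inequality and $A_{s,i}^2\preceq WA_{s,i}$ give

$$\tau^2\,\#\mathcal V_s\le\sum_ip_{s,i}^2\operatorname{Tr}(A_{s,i}^2Z_s)\le W\Big\langle\sum_ip_{s,i}^2A_{s,i},\,Z_s\Big\rangle .$$

Use (6) for the first term of $Z_s$. Use (8) and part 2 of Lemma 1 for the other terms. We obtain

$$\tau^2\,\#\mathcal V_s\le WK\big(2\langle T_s-T_{s-1},\bar X_s\rangle+4J\,S(\mathcal I_s)\big).$$

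Each link lies in at most $J$ of the intervals $\mathcal I_s$. By Lemma 6 and (5),

$$\sum_s\#\mathcal V_s\le\frac{WKB(4+128J^2)}{\tau^2}\le\frac{132J^2B}{\kappa}\le5J^2N.\qquad∎$$

*Proof of Theorem 2.* By Lemma 6, at most $16B/\kappa\le N/2$ iterations have $\eta_t<\eta$. Hence $\sum_t\eta_t\ge N\eta/2=B/\epsilon$. Combine (13) and (4) for $y^*=0$ and for each coordinate vector $y^*$, and divide by $\sum_t\eta_t$. This gives the stated inequality.

By Lemma 7, steps 3 and 4 are executed $O(J^2N)$ times. Each execution makes $O(J)$ passes, and the other steps make $O(1)$ passes per iteration. The total is $O(J^3N)=\tilde O(Q)$.

By Lemma 3, the number of matrix operations and evaluations of $\tilde G$ is

$$\tilde O(N+N\eta\sqrt W)=\tilde O(\sqrt W/\epsilon).$$

By Lemma 7, one evaluation of $\tilde G$ costs $\tilde O(Q(n^2+m))$ arithmetic operations. ∎

## 5 Complexity results for instances of large width

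**Corollary 1.** *Theorem 1 holds with $\min\{W,n\}$ in place of $W$. In particular, every instance of (1) can be solved with $\tilde O(n^{1/3}\epsilon^{-2/3}+(n/\epsilon)^{1/2})$ passes and $\tilde O(n^{1/2}/\epsilon)$ matrix operations.*

*Proof.* We use the John ellipsoid iteration of Cohen, Cousins, Lee and Yang [3]. Start from $y^0=\mathbf 1/m$ and set

$$y_i^{j+1}=y_i^j\,\langle A_i,\mathcal A^*(y^j)^{-1}\rangle/n.$$

The inverses exist because the feasible set is bounded. Each $y^j$ is a positive probability vector. Let $l=1+\lceil\log_2m\rceil$, and let $T$ be the average of $\mathcal A^*(y^j)$ over $j<l$.

The function $T\mapsto a^\top T^{-1}a$ is the reciprocal of the concave function $\min\{x^\top Tx:a^\top x=1\}$, so it is log-convex. Sums of log-convex functions are log-convex, so $\langle A_i,T^{-1}\rangle$ is log-convex too. Therefore

$$\langle A_i,T^{-1}\rangle\le n\,(y_i^l/y_i^0)^{1/l}\le2n.$$

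Every feasible $X$ has $\langle T,X\rangle\le1$. So in the variable $T^{1/2}XT^{1/2}$ the instance has width $2n$. A pass for the new instance costs one original pass and $O(1)$ matrix operations. ∎

For example, the maximum variance unfolding program in Section 2.1.6 of [7] has an $r\times r$ variable and one constraint for each pair of neighbouring data points. It can be solved with $\tilde O(r^{1/3}\epsilon^{-2/3}+(r/\epsilon)^{1/2})$ passes over these pairs.

## 6 A matching lower bound

The construction below uses the chain of rank-one matrices from [11] and the bounded, block-supported vectors from [5]. We vary the number of chain vectors per block and use random signs to control the width.

**Theorem 3.** *Let $W\ge7$ and let $\epsilon$ be sufficiently small. Consider a deterministic algorithm that accesses the $A_i$ only through passes and always returns a feasible $(1-\epsilon)$-optimal solution. On some diagonal instance of width $W$, with $C=I$ and $n=m=O(\epsilon^{-2})$, it makes*

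$$\Omega\big(\min\{W,1/\epsilon\}^{1/3}\,\epsilon^{-2/3}\,\log^{-3/2}(1/\epsilon)\big)$$

*passes.*

*Proof.* The symbols introduced in this proof are local to it.

*The instance.* Take integers $k\ge2$ and $s\ge1$, and put

$$L=ks,\qquad b=4L,\qquad r=kb,\qquad S=\sqrt{8s\ln(7r^2)}.$$

Split $\{1,\dots,r\}$ into $k$ blocks of size $b$. Let $P_{ij}=1$ if the block of $i$ equals or cyclically precedes the block of $j$, and $P_{ij}=0$ otherwise. Each row and column of $P$ has $2b$ ones.

We will choose orthogonal vectors $u_1,\dots,u_L$ and orthogonal vectors $v_0,\dots,v_{L-1}$ in $[-1,1]^r$, all of squared norm $b/2$. The vectors with index $t$ are supported on block $\max\{1,\lceil t/s\rceil\}$. Set $v_L=0$ and

$$F=\sum_{t=1}^L(v_{t-1}-v_t)u_t^\top,\qquad h=\frac{v_0}{2S^2}.$$

Write the diagonal of $X$ as $(x^+,x^-)\in\mathbb R^{2r}$, and let $x=x^+-x^-$ and $\mu=\operatorname{Tr}X$. The $2r$ constraints are

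$$2\mu\mathbf 1+kP(x^++x^-)\pm\big(\tfrac kSFx-\mu h\big)\le\mathbf 1.\tag{14}$$

*Answering the passes.* Suppose the algorithm makes at most $L-1$ passes; we may assume it makes exactly $L-1$. Fix $v_0$ in advance. Pass $t$ involves $F$ only through two products $Fx_t$ and $F^\top w_t$.

At pass $t$, choose $u_t$ orthogonal to $x_1,\dots,x_t$ and to the earlier $u$'s. Choose $v_t$ orthogonal to $w_1,\dots,w_t$ and to the earlier $v$'s. The two products then depend only on vectors of index at most $t$, so the answers are consistent with all later choices. At the end, let $x_L$ be the vector $x$ of the output, and choose $u_L$ by the same rule.

Each choice imposes at most $2L=b/2$ homogeneous equations on a block. A vertex of the corresponding section of $[-1,1]^b$ has at least $b/2$ coordinates equal to $\pm1$. A multiple of it has the required norm and stays in the cube.

Multiply each new vector by an independent random sign before answering. Every entry of $F$, $\sum_tu_t$ and $\sum_tv_t$ is then a martingale whose squared increment bounds sum to at most $4s$. By Azuma's inequality, some entry exceeds $S$ in absolute value with probability at most $6r^2e^{-S^2/(8s)}<1$. Fix signs for which none does.

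Then $|F_{ij}|\le SP_{ij}$, so all coefficients in (14) lie in $[1,2k+3]$. The instance has width $2k+3$, and its constraints imply $\operatorname{Tr}X\le1$.

*The gap.* The vector $x=\sum_tu_t/(rS)$ satisfies $|x_i|\le1/r$ and $\frac kSFx=h$. With $x^\pm=(\mathbf 1/r\pm x)/2$, the left side of (14) equals $4\cdot\mathbf 1$. Hence $\rho^*\ge1/4$.

Now consider the output, and let $q=\sum_tv_t$. We have $\langle q,v_{t-1}-v_t\rangle=0$ for $t<L$, and $\langle u_L,x_L\rangle=0$. So $\langle q,Fx_L\rangle=0$, while $\langle q,h\rangle=b/(4S^2)$. Since $\|q\|_\infty\le S$,

$$\big\|\tfrac kSFx_L-\mu h\big\|_1\ge\mu b/(4S^3).$$

In each row of (14) take the sign that makes the left side larger, and average over the rows. This gives $\mu(4+1/(4kS^3))\le1$. The relative error of the output is therefore at least $1/(17kS^3)$.

*Parameters.* For a small absolute constant $c>0$, let

$$E=c\,\epsilon^{-1}\ln^{-3/2}(1/\epsilon),\qquad k=\lfloor\min\{(W-3)/2,E\}\rfloor,\qquad s=\lfloor(E/k)^{2/3}\rfloor.$$

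Then $2k+3\le W$, $r\le4E^2$ and $17kS^3\epsilon<1$. So the output is not $(1-\epsilon)$-optimal. Hence at least $L=\Omega(k^{1/3}E^{2/3})$ passes are needed, which gives the stated bound. ∎

Use Theorem 1 for $W\le1/\epsilon$, and the $\tilde O(1/\epsilon)$-pass algorithm of [5, Theorem 1.1] otherwise. With Theorem 3 this settles the linear case.

**Corollary 2.** *The deterministic pass complexity of packing linear programs of width $W\ge7$ is $\tilde\Theta(\min\{W,1/\epsilon\}^{1/3}\epsilon^{-2/3})$.*

For semidefinite instances with $W>1/\epsilon$, we do not know whether the term $(W/\epsilon)^{1/2}$ can be reduced.

## A Computing the trial step

*Proof of Lemma 3.* We drop the subscript $t$ and write $\operatorname{prox}$ for $\operatorname{prox}^\square_t$. The linear part of $\tilde G$ is skew, so

$$\langle\tilde G(z)-\tilde G(w),z-w\rangle=0.\tag{15}$$

On $\mathcal Z^\square$ we have $\operatorname{Tr}X\le2$ and $\sum_iy_i\le e^3JK$. Also $C\preceq WI$, by (3) and $\rho^*\le1$. With (10), this gives $|\langle\tilde G(z),w-w'\rangle|\le D$ on $\mathcal Z^\square$, for an explicit $D$ polynomial in $W$, $J$ and $K$.

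Adding two instances of part 1 of Lemma 1 gives

$$2d(\operatorname{prox}\theta,\operatorname{prox}\theta')^2\le\langle\theta-\theta',\operatorname{prox}\theta-\operatorname{prox}\theta'\rangle.\tag{16}$$

For $\alpha\in[0,\eta]$, Brouwer's theorem gives a point $z_\alpha=\operatorname{prox}(\bar\theta-\alpha\tilde G(z_\alpha))$. By (15) and (16), this point is unique and

$$2d(z_\alpha,z_{\alpha'})^2\le|\alpha-\alpha'|D.\tag{17}$$

*Approximating $z_\alpha$.* We use a strongly monotone form of mirror-prox [13, 4]. Let $\beta=1/(2+\eta\Gamma)$ and $\theta^0=\bar\theta$, and iterate

$$z^j=\operatorname{prox}\theta^j,\qquad w^j=\operatorname{prox}\big((1-\beta)\theta^j+\beta(\bar\theta-\alpha\tilde G(z^j))\big),$$

$$\theta^{j+1}=(1-\beta)\theta^j+\beta(\bar\theta-\alpha\tilde G(w^j)).$$

Write $\ell(\theta,z)=\langle\theta,z-z_\alpha\rangle-\psi(z)+\psi(z_\alpha)$ and $e_j=\ell(\theta^j,z^j)$. Part 1 of Lemma 1 gives $e_j\ge d(z^j,z_\alpha)^2$. The definition of $z_\alpha$ gives $e_0\le\eta D$.

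Part 1 of Lemma 1 for the maximizer $w^j$, together with (10) and $\beta\alpha\Gamma\le1$, gives

$$e_{j+1}\le\ell(\theta^{j+1},w^j)-d(z^{j+1},w^j)^2+d(z^j,w^j)\,d(z^{j+1},w^j).$$

By (15) and the definition of $z_\alpha$,

$$\ell(\bar\theta-\alpha\tilde G(w^j),w^j)=\ell(\bar\theta-\alpha\tilde G(z_\alpha),w^j)\le0.$$

Since $\ell$ is affine in $\theta$, it follows that

$$\ell(\theta^{j+1},w^j)\le(1-\beta)\,\ell(\theta^j,w^j)\le(1-\beta)\big(e_j-d(z^j,w^j)^2\big).$$

As $\beta\le1/2$, these inequalities give $e_{j+1}\le(1-\beta)e_j$. Thus $\tilde O(1+\eta\Gamma)$ iterations produce $z'$ with $d(z',z_\alpha)\le\xi$, for any prescribed inverse polynomial $\xi$.

Set $\hat z=\operatorname{prox}(\bar\theta-\alpha\tilde G(z'))$. By (16) and (10), $d(\hat z,z_\alpha)\le\eta\Gamma\xi/2$. Choose $\xi$ small enough that property 1 holds and $d(\hat z,z_\alpha)\le\sqrt\kappa/8$.

*Choosing the step size.* Try $\alpha=\eta$. If $d(\hat z,\bar z)\le\sqrt\kappa$, we are done.

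Otherwise bisect $[0,\eta]$. Keep a lower endpoint whose computed $\hat z$ is within $\sqrt\kappa$ of $\bar z$, and an upper endpoint whose computed $\hat z$ is not. At $\alpha=0$ we take $z'=\hat z=\bar z$.

After $\tilde O(1)$ bisections the endpoints differ by at most $\kappa/(8D)$. By (17), their exact points $z_\alpha$ are within $\sqrt\kappa/4$ of each other. Their computed points are therefore within $\sqrt\kappa/2$ of each other. So the lower endpoint satisfies $\sqrt\kappa/2\le d(\hat z,\bar z)\le\sqrt\kappa$, which gives properties 2 and 3. ∎
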